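# A SHORT PROOF OF THE LOGICAL CHARACTERIZATION OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barceló et al. (2020) showed that a first order node classifier is captured by an aggregate-combine graph neural network (AC-GNN) exactly when it is expressible in graded modal logic. Their proof invokes a characterization theorem of Otto, which rests on several game arguments and has to be transferred from directed to undirected graphs. We give a self-contained proof that uses no games, no bisimulations, and no locality theorem, and that works on undirected graphs from the start. We unravel the graph into a tree, delete repeated branches, and describe what remains by a formula. The proof covers arbitrary aggregation, combination, and classification functions, and it produces the modal formula explicitly.

## 1 INTRODUCTION

*Graph neural networks* (*GNNs*) (Scarselli et al., 2009) classify the nodes of a graph by repeatedly passing information along its edges. Their ability to tell two nodes apart is bounded by the Weisfeiler-Lehman test (Morris et al., 2019; Xu et al., 2019). A finer question is which node properties a single GNN can compute on all graphs. For *aggregate-combine GNNs* (*AC-GNNs*) and properties definable in first order logic (FO), the main theorem of Barceló et al. (2020, Theorem 4.2) gives the answer: exactly those definable in *graded modal logic* (de Rijke, 2000).

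Turning a graded modal formula into an AC-GNN is easy. For the converse, Barceló et al. appeal to the theorem of Otto (2019) that, over finite directed graphs, every FO formula invariant under graded bisimulation is equivalent to a graded modal one. This is the simplest earlier route we know of. Grohe (2021) refers to it, and the recent survey of Kuusisto & Lutz (2026) also relies on Otto's theorem.

Kuusisto & Lutz point out that this theorem is stronger than GNNs require, because a GNN has a fixed number of layers. How much of the proof remains if one uses that number from the outset? We show that three short inductions suffice. Our contributions are the following.

- We prove the theorem of Barceló et al. in full, without using any external result. Undirected edges, which the original proof handles by asserting that Otto's argument carries over, are dealt with by one counting identity.

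- We read off an explicit formula. If the classifier has $k$ variables and the network has $L$ layers, the formula has quantifier depth at most $L$ and counts no further than $k+1$.

Unravelling and deleting repeated branches are both known techniques, and Section 5 gives their sources. The contribution is the way they are combined, and in particular the direct description of the pruned tree inside the original undirected graph.

## 2 GRAPH NEURAL NETWORKS

We work in the setting of Barceló et al. (2020). Graphs are finite, simple, and undirected, and each node has one color from a fixed finite set. The set of neighbors of $v$ in $G$ is $\mathcal N_G(v)$.

An AC-GNN $\mathcal A$ with $L$ layers consists of functions $\mathrm{AGG}^{(i)}$ and $\mathrm{COM}^{(i)}$, for $1\le i\le L$, and a Boolean function $\mathrm{CLS}$. It starts from the one-hot encoding $\boldsymbol x_v^{(0)}$ of the color of each node $v$, possibly padded with zeros as in the original construction, and computes

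$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\big(\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N_G(v)\}\!\!\}\big)\Big),\tag{1}$$

where double braces denote a multiset. Its output at $v$ is $\mathcal A(G,v)=\mathrm{CLS}(\boldsymbol x_v^{(L)})$. No assumption is made on these functions.

The network is *simple* if each aggregation is the sum and each combination is an affine map followed by a componentwise activation function. It is *homogeneous* if all of its layers are identical.

## 3 GNNS AND LOGIC

### 3.1 LOGICAL CLASSIFIERS

A *logical classifier* is an FO formula $\alpha(x)$ with one free variable. Its atoms use equality, the edge relation $E$, and a predicate $\mathrm{Col}$ for each color. We take $\neg$, $\wedge$, and $\exists$ as primitive. An AC-GNN $\mathcal A$ *captures* $\alpha$ if, for all $G$ and $v$, we have $\mathcal A(G,v)=\mathsf{true}$ exactly when $(G,v)\models\alpha$. Equivalence of formulas always refers to the graphs of Section 2.

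### 3.2 GRADED MODAL LOGIC

The *graded modal formulas in $x$* are generated by

$$\varphi(x)\ ::=\ \mathrm{Col}(x)\ \mid\ \neg\varphi(x)\ \mid\ \varphi(x)\wedge\varphi(x)\ \mid\ \exists^{\ge n}y\,\big(E(x,y)\wedge\varphi(y)\big),$$

where $n\ge1$ and $\exists^{\ge n}y$ means "for at least $n$ nodes $y$". Formulas in $y$ are obtained by interchanging $x$ and $y$ throughout. Disjunction, $\top$, and $\bot$ are the usual abbreviations, and an empty disjunction is $\bot$. Since $\exists^{\ge n}$ is expressible in FO, each graded modal formula defines a logical classifier.

## 4 THE EXPRESSIVE POWER OF AC-GNNS

### 4.1 THE CHARACTERIZATION

We begin with the easy direction.

**Proposition 4.1 (Barceló et al., 2020).** *For every graded modal formula there is a simple homogeneous AC-GNN that captures it.*

The network keeps one coordinate for each subformula. This is the original construction, and Appendix A verifies it in a few lines. Our subject is the other direction of the following theorem.

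**Theorem 4.2 (Barceló et al., 2020).** *Let $\alpha$ be a logical classifier. Some AC-GNN captures $\alpha$ if and only if $\alpha$ is equivalent to a graded modal formula.*

Suppose that $\alpha$ has $k$ variables and is captured with $L$ layers. The proof, given in Appendix B, has three steps.

1. *Unravel.* Replace $(G,v)$ by the tree of walks from $v$ that have length at most $L$ and never immediately reverse a step. The network does not notice the change, and hence neither does $\alpha$.
2. *Prune.* Going up from the leaves, keep at most $k$ isomorphic branches at each node. A formula with $k$ variables does not notice this either, and only finitely many trees can result.
3. *Describe.* For each of these trees $S$, write a graded modal formula $\chi_S$ that holds at $(G,v)$ exactly when the first two steps produce $S$.

Then $\alpha$ is equivalent to the disjunction of the $\chi_S$ over the trees $S$ whose root satisfies $\alpha$.

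The one delicate point is that reversals must be excluded. If $G$ is a single edge, the tree of *all* walks of length at most two from $v$ is a path on three nodes, and a network can detect its node of degree two. Step 3 must therefore count the neighbors of a node *other than the one we came from*, for which graded modal logic has no operator. We count all neighbors and then subtract the unwanted one.

The proof also gives the following.

**Corollary 4.3.** *If $\alpha$ has at most $k$ variables and is captured by an AC-GNN with $L$ layers, then it is equivalent to a graded modal formula of quantifier depth at most $L$ whose quantifiers $\exists^{\ge n}$ all have $n\le k+1$. This remains true if $\alpha$ may contain infinite conjunctions.*

### 4.2 COMPARING THE TWO PROOFS

Table 1 sets the proof against the earlier one, with the citation of Otto's theorem unfolded. The locality lemma is no longer needed. Neither is bisimulation, since we never compare two arbitrary graphs: each graph is compared with its own unravelling, and each tree with the same tree minus one branch.

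| Task | Route through Otto (2019) | This paper |
|---|---|---|
| Reach a tree of bounded height | Partial unravelling (Lemma 2.5), and locality by an Ehrenfeucht-Fraïssé game on disjoint unions (Lemma 2.3) | Induction on layers (Lemma B.2) |
| Bound the counting | A second such game, on pairs of trees (Lemma 2.4) | Exchange two branches (Lemma B.4) |
| Obtain a formula | A bisimulation game with depth and counting bounds, matched with characteristic formulas (Lemma 1.6) | Transcribe the recursion for the pruned tree (Lemma B.6) |
| Handle undirected edges | Asserted by Barceló et al. to carry over | Equation (3) |

Table 1: The forward direction of Theorem 4.2. Numbers in the middle column refer to the 2026 revision of Otto's note, where Lemmas 2.3 and 2.4 are justified by reference to standard game arguments.

## 5 FINAL REMARKS

The tree in Step 1 is a truncated universal cover, whose use for local computation goes back to Angluin (1980). The pruning lemma of Step 2 is known. Gajarský & Hliněný (2015) prove a version for monadic second order logic and describe the FO case as folklore, and Jedelský (2026) gives a version for a bounded number of variables. We prove it by the classical automorphism argument for elementary substructures. The formulas of Step 3 are relatives of the characteristic formulas of Otto (2019). The case distinction in Observation B.5 is familiar from translations of two-variable logic into modal logic (Lutz et al., 2001).

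The closest argument in overall shape is that of Wałęga & Cuenca Grau (2026), who also pass from invariance under bounded unravelling to a finite disjunction over trees. They assume a preservation property instead of FO definability, use directed unravellings, and obtain finiteness from a well-quasi-order. Kuusisto & Lutz (2026, Theorem 5) state a characterization with the same depth bound as Corollary 4.3, for monadic second order logic on directed graphs, and derive it with the help of Otto's theorem.

We have not reproved Otto's theorem itself, which assumes no bound on depth. Theorem 4.2 does not need that generality, and giving it up lets the proof go beyond FO. Over finite structures, every formula of least fixed-point logic is equivalent to an infinitary formula with finitely many variables (Kolaitis & Vardi, 1992). By Corollary 4.3, Theorem 4.2 therefore also holds for classifiers written in least fixed-point logic.

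## APPENDIX

## A PROOF OF PROPOSITION 4.1

**Proposition 4.1 (restated).** *For every graded modal formula there is a simple homogeneous AC-GNN that captures it.*

*Proof.* Given $\varphi$, use one coordinate for each color and one for each non-atomic subformula of $\varphi$. The latter are initially zero. Let $\sigma(t)=\min(1,\max(0,t))$. In every layer, a node with vector $\boldsymbol a$, whose neighbors' vectors sum to $\boldsymbol s$, sets its coordinate $\psi$ to

$$\begin{cases}
\sigma(a_\psi) & \text{if $\psi$ is a color},\\
\sigma(1-a_{\eta}) & \text{if }\psi=\neg\eta,\\
\sigma(a_{\eta}+a_{\eta'}-1) & \text{if }\psi=\eta\wedge\eta',\\
\sigma(s_{\eta}-n+1) & \text{if }\psi=\exists^{\ge n}y\,(E(x,y)\wedge\eta(y)).
\end{cases}$$

This network is simple and homogeneous. The color coordinates are correct initially and never change. On integers, $\sigma(t)$ is $1$ for $t\ge1$ and $0$ otherwise, so each of the other rules returns the truth value of $\psi$ whenever the coordinates it reads are correct. By induction, if the syntax tree of $\psi$ has height $h$, then coordinate $\psi$ holds the truth value of $\psi$ at every node from layer $h$ on. Take at least as many layers as the height of $\varphi$, and let $\mathrm{CLS}$ test whether coordinate $\varphi$ is $1$. $\square$

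## B PROOF OF THEOREM 4.2

**Theorem 4.2 (restated).** *Let $\alpha$ be a logical classifier. Some AC-GNN captures $\alpha$ if and only if $\alpha$ is equivalent to a graded modal formula.*

By a *tree* we mean a connected acyclic graph, in the sense of Section 2, with a chosen root. The *branches at* a node are the subtrees rooted at its children, and the *branches of* a tree are those at its root. Isomorphisms of trees, written $\simeq$, preserve roots and colors. In $T\models\alpha$ and $\mathcal A(T)$, evaluation takes place at the root.

**Definition B.1.** *Let $v$ be a node of $G$, and let $p$ be a neighbor of $v$ or a dummy symbol $*$. The tree $U_i(v,p)$ has as its root a copy of $v$, with the color of $v$. If $i=0$, it has no branches. If $i>0$, it has one branch $U_{i-1}(u,v)$ for each $u\in\mathcal N_G(v)\setminus\{p\}$.*

**Lemma B.2 (unravel).** *If $\mathcal A$ has $L$ layers, then $\mathcal A(G,v)=\mathcal A(U_L(v,*))$.*

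*Proof.* Let $w$ be a copy of $u$ in $U_L(v,*)$. If $w$ has depth less than $L$, then its children and its parent (if any) together consist of exactly one copy of each neighbor of $u$.

We claim that $\boldsymbol x_w^{(i)}=\boldsymbol x_u^{(i)}$ whenever $w$ has depth at most $L-i$. For $i=0$, the colors agree. For $i>0$, the node $w$ has depth less than $L$, and it and its neighbors have depth at most $L-(i-1)$. By induction, Equation (1) receives the same vector and the same multiset at $w$ as at $u$. The case $i=L$ gives the lemma. $\square$

From now on, fix an integer $k\ge1$.

**Definition B.3.** *The tree $\mathrm{prune}(T)$ is obtained by replacing each branch $B$ of $T$ by $\mathrm{prune}(B)$, and then keeping $k$ of the resulting branches from each isomorphism class (all of them, if there are fewer than $k$).*

**Lemma B.4 (prune).** *If $\alpha(x)$ has at most $k$ variables, free or bound, then $T\models\alpha$ if and only if $\mathrm{prune}(T)\models\alpha$.*

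*Proof.* Pruning is a sequence of deletions. Each removes a branch $B$ at some node while leaving, at that node, $k$ other branches $B_1,\dots,B_k$ isomorphic to $B$. It suffices to treat one such deletion, from a tree $T$ to $T'=T-B$. We show by induction that every formula in the $k$ variables has the same truth value in $T$ and $T'$, under every assignment of its free variables to nodes of $T'$.

This holds for atoms because $T'$ is an induced subgraph of $T$, and it is preserved by $\neg$ and $\wedge$. Consider $\exists z\,\psi$. By induction, a node of $T'$ is a witness in $T'$ exactly when it is a witness in $T$. So we only need to show that if $T$ has a witness in $B$, then it has one outside $B$.

The formula $\exists z\,\psi$ has at most $k-1$ free variables, so some $B_j$ contains none of their values. Exchanging $B$ with $B_j$, and fixing all other nodes, is an automorphism of $T$. It fixes the assignment and moves the witness into $B_j$. $\square$

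Write $P_i(v,p)=\mathrm{prune}(U_i(v,p))$. Working up to isomorphism, let $\mathcal T_0$ be the set of one-node trees, and let $\mathcal T_{i+1}$ be the set of trees whose branches belong to $\mathcal T_i$ and occur at most $k$ times each. Then $P_i(v,p)\in\mathcal T_i$.

A tree $S\in\mathcal T_{i+1}$ is determined by its root color $\mathrm{Col}_S$ and the multiplicities $m_S(R)\in\{0,\dots,k\}$ with which the trees $R\in\mathcal T_i$ occur as its branches. Hence every $\mathcal T_i$ is finite. Moreover, by Definitions B.1 and B.3, we have $P_{i+1}(v,p)\simeq S$ exactly when $v$ has color $\mathrm{Col}_S$ and

$$m_S(R)=\min\Big(k,\ \big|\{u\in\mathcal N_G(v)\setminus\{p\}\mid P_i(u,v)\simeq R\}\big|\Big)\quad\text{for all }R\in\mathcal T_i.\tag{2}$$

To express this recursion we need formulas that speak about both ends of an edge. Call $\theta(x,y)$ *split* if it is a Boolean combination of graded modal formulas in $x$ and graded modal formulas in $y$. If $\theta(x,y)$ is split, then so is $\theta(y,x)$.

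**Observation B.5.** *If $\theta(x,y)$ is split, then $\exists^{\ge n}y\,(E(x,y)\wedge\theta(x,y))$ is equivalent to a graded modal formula.*

*Proof.* Let $\varphi_1(x),\dots,\varphi_r(x)$ be the constituents of $\theta$ in $x$. For $J\subseteq\{1,\dots,r\}$, replace $\varphi_j(x)$ by $\top$ if $j\in J$ and by $\bot$ otherwise. This leaves a graded modal formula $\theta_J(y)$. The required formula is

$$\bigvee_J\Big(\bigwedge_{j\in J}\varphi_j(x)\ \wedge\ \bigwedge_{j\notin J}\neg\varphi_j(x)\ \wedge\ \exists^{\ge n}y\,\big(E(x,y)\wedge\theta_J(y)\big)\Big).\qquad\square$$

**Lemma B.6 (describe).** *For every $i\ge0$ and $S\in\mathcal T_i$ there are a graded modal formula $\chi^i_S(x)$ and a split formula $\theta^i_S(x,y)$ such that, for every graph $G$ and node $v$:*

- *$\chi^i_S(v)$ holds in $G$ if and only if $P_i(v,*)\simeq S$;*
- *for every neighbor $p$ of $v$, $\theta^i_S(v,p)$ holds in $G$ if and only if $P_i(v,p)\simeq S$.*

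*Proof.* For $i=0$, both formulas are $\mathrm{Col}_S(x)$. Assume the formulas for $i$ are given. For $R\in\mathcal T_i$ and $1\le n\le k+1$, Observation B.5 provides a graded modal formula

$$\gamma_{R,n}(x)\ \equiv\ \exists^{\ge n}y\,\big(E(x,y)\wedge\theta^i_R(y,x)\big).$$

It holds at $v$ exactly when at least $n$ neighbors $u$ of $v$ satisfy $P_i(u,v)\simeq R$.

Now let $p$ be a neighbor of $v$, and let $n\le k$. There are at least $n$ such neighbors *other than $p$* exactly when there are at least $n+1$ in total, or there are at least $n$ and $p$ is not one of them. This is expressed at $(v,p)$ by the split formula

$$\delta_{R,n}(x,y)\ :=\ \gamma_{R,n+1}(x)\ \vee\ \big(\gamma_{R,n}(x)\wedge\neg\theta^i_R(y,x)\big).\tag{3}$$

For $S\in\mathcal T_{i+1}$, Equation (2) shows that we can take

$$\theta^{i+1}_S(x,y)\ :=\ \mathrm{Col}_S(x)\wedge\bigwedge_{R\in\mathcal T_i}\Big(\bigwedge_{1\le n\le m_S(R)}\delta_{R,n}(x,y)\ \wedge\bigwedge_{m_S(R)<n\le k}\neg\delta_{R,n}(x,y)\Big).$$

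When $p=*$, no neighbor is excluded in Equation (2). So $\chi^{i+1}_S(x)$ is the same formula with $\gamma_{R,n}(x)$ in place of $\delta_{R,n}(x,y)$. $\square$

*Proof of Theorem 4.2.* If $\alpha$ is equivalent to a graded modal formula, apply Proposition 4.1. Conversely, let $\alpha$ have at most $k$ variables and be captured by an AC-GNN with $L$ layers. The network agrees with $\alpha$ on all graphs, including trees. Hence Lemmas B.2 and B.4 give, for all $G$ and $v$,

$$(G,v)\models\alpha\iff U_L(v,*)\models\alpha\iff P_L(v,*)\models\alpha.$$

Since $P_L(v,*)$ belongs to the finite set $\mathcal T_L$, Lemma B.6 shows that $\alpha$ is equivalent to the graded modal formula

$$\bigvee_{S\in\mathcal T_L,\ S\models\alpha}\chi^L_S(x).\tag{4}$$

This proves the theorem. $\square$

## C PROOF OF COROLLARY 4.3

**Corollary 4.3 (restated).** *If $\alpha$ has at most $k$ variables and is captured by an AC-GNN with $L$ layers, then it is equivalent to a graded modal formula of quantifier depth at most $L$ whose quantifiers $\exists^{\ge n}$ all have $n\le k+1$. This remains true if $\alpha$ may contain infinite conjunctions.*

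*Proof.* In Lemma B.6, the formulas for $i=0$ have no quantifiers. Passing from $i$ to $i+1$ adds one level of quantifiers, all with $n\le k+1$. So formula (4) meets both bounds. The syntax of $\alpha$ is used only in the induction of Lemma B.4, and the step for $\wedge$ there applies equally to infinite conjunctions. $\square$
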